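# Assigning the Limit of a Semistable Network System: Connectivity of Order $r^2$ Suffices for Almost Every Projection of Rank $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semistable linear system sends its initial state to a projection of that state. This report asks which projections can be produced by static, real, topology-preserving feedback on an undirected network with one scalar state and one input per node. We prove that there is an absolute constant $C$ such that every $Cr^2$-vertex-connected network, whatever its size, can produce almost every orthogonal projection of rank $r$ and almost every oblique projection of rank $r$. The order is optimal: for $r\ge2$ the conclusion fails on some $(r^2-r-1)$-connected network. For $r\ge2$, no connectivity suffices if the closed loop must be symmetric or nonexpansive, and the word "almost" cannot be removed. We apply the result to the noise-free linear-quadratic semistabilizer problem with a prescribed $r$-dimensional space of equilibria. On $Cr^2$-connected networks, for almost every such space and initial covariance, a topology-preserving gain attains the centralized optimum.

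## I. Introduction

An asymptotically stable linear system forgets its initial state, while a semistable one retains part of it. If $T$ is semistable, then $\Pi=\lim_{t\to\infty}e^{Tt}$ is a projection. Its range is the set of equilibria, and its rows describe the conserved quantities. In the theory of linear-quadratic semistabilizers (LQS) of Hui and Liu [1], $T$ is a closed-loop matrix that must have the sparsity of a given network, and $\Pi$ enters the cost directly. That theory leaves open which limits $\Pi$ the network allows.

Three examples show why this matters. The first is average consensus, where $\Pi=\frac1n\mathbf 1\mathbf 1^{\rm T}$. An undirected network allows this limit exactly when it is connected [2], however large it is.

The second example is distributed least squares. Sensors measure a signal that lies in a known $r$-dimensional subspace, and they must project the measurements onto that subspace by repeating one fixed local update [3]. Learning under subspace constraints needs the same matrices [4], and the version with oblique projections has been studied as multidimensional agreement [5]. The topology is known to be restrictive. For instance, node degrees must grow with $r$ [6], and this restrictiveness is one motivation for using graph filters instead [7].

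The third example is the LQS problem with a random initial state and no process noise. If a subspace of operating points must remain equilibria, the best limit is the Gauss–Markov projection onto it. A sparse gain matches a centralized one when the network allows that projection.

We prove the following analogue of the consensus criterion.

> There is an absolute constant $C$ such that, on every $Cr^2$-connected undirected graph, almost every orthogonal projection of rank $r$, and almost every projection of rank $r$, equals $\lim_{t\to\infty}e^{Tt}$ for a real matrix $T$ with the sparsity of the graph.

We know of no earlier result showing that any connectivity depending only on $r$ suffices.

The closest earlier results are of two kinds. If only the range of $\Pi$ is prescribed, the rows of $T$ may be rescaled freely, and the Fisher–Fuller theorem [8] gives stability, as in affine formation control [9]. Rescaling rows changes the conserved quantities, so this freedom is lost when all of $\Pi$ is prescribed.

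The other results come from rigidity theory. Villányi [10] proved that $r(r-1)$-connected graphs are globally rigid in $\mathbb R^{r-1}$. By [11], on such a graph almost every $r$-dimensional subspace is the kernel of a sparse symmetric matrix. By [12], this matrix can be taken semidefinite for some open set of subspaces. For other open sets it may be forced to be indefinite, at any connectivity. Thus these results settle the linear equations of the orthogonal problem, but not its stability requirement.

In the first part of this report we construct the closed loop. Inside dense subgraphs, called seeds, nonsymmetric feedback creates slow modes that act as large masses of either sign. Groups of nodes, called blocks, are then merged on successively slower time scales, and the signs of the masses are chosen to make each merger stable. In the second part we show that the order $r^2$, the genericity assumption, and the lack of symmetry are all necessary.

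## II. Problem Formulation for Network Systems

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$ with a loop at each node. Degrees and neighborhoods ignore loops. A graph is *$k$-connected* if it has more than $k$ nodes and remains connected after fewer than $k$ nodes are deleted. A matrix is *supported on* a graph if its $(i,j)$ entry vanishes whenever $ij$ is neither an edge nor a loop. Following [1], consider
$$\dot x=Ax+u+Dw,\qquad u=Kx,$$
where $w$ is white noise and $A,K$ are supported on $\mathcal G$. The LQS problem is to make $T=A+K$ semistable while minimizing
$$J(K)=\lim_{t\to\infty}\mathbb E\big[(x(t)-x_\infty)^{\rm T}(R_1+K^{\rm T}R_2K)(x(t)-x_\infty)\big],\tag{1}$$
where $R_1,R_2\ge0$ and $x_\infty=\lim_{t\to\infty}\mathbb E\,x(t)$. As $K$ varies, $T$ ranges over all matrices supported on $\mathcal G$.

**Definition 2.1.** A projection $\Pi$ is *assignable* if $e^{Tt}\to\Pi$ for some real $T$ supported on $\mathcal G$.

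Write $\Pi=U(V^{\rm T}U)^{-1}V^{\rm T}$ with $U,V\in\mathbb R^{n\times r}$. The orthogonal case is $V=U$. Let $\mathcal L$ be the space of matrices $T$ supported on $\mathcal G$ with $TU=0$ and $V^{\rm T}T=0$. Then $\Pi$ is assignable if and only if some $T\in\mathcal L$ has $n-r$ eigenvalues in the open left half plane.

We write $\mathcal R$ and $\mathcal N$ for range and null space, $u_i^{\rm T}$ for row $i$ of $U$, and $U_S$ for the rows indexed by $S$. Real data are *generic* if their entries are algebraically independent over $\mathbb Q$. Almost all data are generic.

We often argue by *specialization*. A matrix whose entries are rational functions over $\mathbb Q$ of some parameters has its largest rank at generic parameters. Suppose a linear system with such a matrix has this rank at a special parameter value, and a polynomial in the unknowns, with coefficients of the same kind, is nonzero at a solution there. By Cramer's rule, at generic parameters that polynomial is nonzero on a dense open set of real solutions.

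## III. Mathematical Preliminaries

### A. Separation of time scales

A *pair* $(\mathcal X,\mathcal Y)$ consists of subspaces of $\mathbb R^n$ with basis matrices $X,Y$ such that $Y^{\rm T}X$ is invertible. We say that $T$ *takes* this pair to $(\mathcal X',\mathcal Y')$ if the compression $(Y^{\rm T}X)^{-1}Y^{\rm T}TX$ is semistable and
$$\mathcal X'=\{x\in\mathcal X:Y^{\rm T}Tx=0\},\qquad \mathcal Y'=\{y\in\mathcal Y:y^{\rm T}TX=0\}.$$
Since zero is then a semisimple eigenvalue, $(\mathcal X',\mathcal Y')$ is again a pair. A pair is *solvable* if some $T\in\mathcal L$ takes it to $(\mathcal R(U),\mathcal R(V))$. Thus $\Pi$ is assignable exactly when $(\mathbb R^n,\mathbb R^n)$ is solvable.

**Lemma 3.1.**

*i)* Let $\mathcal X,\mathcal Y$ have equal dimension. Let $\mathcal X'\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$ have codimension $m$, with $T\mathcal X'=T^{\rm T}\mathcal Y'=0$. Then $(\mathcal X,\mathcal Y)$ is a pair that $T$ takes to $(\mathcal X',\mathcal Y')$ if and only if
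$$\chi(\tau)=\det(Y^{\rm T}X-\tau Y^{\rm T}TX)\tag{2}$$
is Hurwitz of degree $m$. This property survives small changes of the subspaces that preserve the hypotheses.

*ii)* If $T_1\in\mathcal L$ takes a pair to a solvable pair, then the first pair is solvable.

*Proof.* *i)* The compression has rank at most $m$, and its nonzero eigenvalues are the reciprocals of the roots of $\chi$. Both assertions follow.

*ii)* Let $T_2$ solve the second pair. Choose coordinates in which the compression of $T_1$ is ${\rm diag}(T_0,0)$ with $T_0$ Hurwitz. The lower diagonal block of the compression of $T_2$ is then its compression to the second pair. As $\varepsilon\downarrow0$, the eigenvalues for $T_1+\varepsilon T_2$ either approach those of $T_0$ or have the form $\varepsilon(\sigma+o(1))$, where $\sigma$ runs over the eigenvalues of that block. Hence all but $r$ are stable, and *i)* applies. ∎

The next lemma is the mechanism of Fisher and Fuller [8].

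**Lemma 3.2.** Let $\chi(\tau)=\sum_{I\subseteq\{1,\dots,m\}}\chi_I(\tau)\prod_{\ell\in I}\mu_\ell$, where each $\chi_I$ is a real polynomial of degree $f+|I|$ and $\chi_\varnothing$ is Hurwitz. Then $\chi$ is Hurwitz of degree $f+m$ for some arbitrarily small $\mu\in\mathbb R^m$. If $f=0$, its roots can be taken real and simple.

*Proof.* Switch on $\mu_1,\mu_2,\dots$ in turn, each nonzero and sufficiently small. Each step raises the degree by one and moves the existing roots only slightly. The new root is real and large, and the sign of $\mu_\ell$ determines its sign. ∎

### B. Rigidity

Let $\mathcal H$ be a graph with more than $d$ nodes, some of which have loops, and give each node a vector $u_i\in\mathbb R^d$. A *flex* is a family $y_i\in\mathbb R^d$ with
$$u_i^{\rm T}y_j+u_j^{\rm T}y_i=0\quad\text{for every edge or loop }ij.$$
It is *trivial* on a node set if $y_i=\Theta u_i$ there for a skew-symmetric $\Theta$. We call $\mathcal H$ *$d$-rigid* if, for generic $u$, every flex is trivial on all nodes. This is the rigidity notion of symmetric matrix completion [13], [14]. It suffices to verify it at one configuration spanning $\mathbb R^d$.

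A *clique* will always include its loops. A clique on more than $d$ nodes is $d$-rigid. Rigidity is preserved by adding a node with $d$ neighbors, and by taking the union of two $d$-rigid graphs with $d$ common nodes. The flexes form the orthogonal complement of the matrices $\Omega U$ with $\Omega$ symmetric and supported on $\mathcal H$. Hence, for $d$-rigid $\mathcal H$ and generic $U$,
$$\text{every symmetric }\Gamma\text{ satisfies }\Gamma U=\Omega U\text{ for some symmetric }\Omega\text{ supported on }\mathcal H.\tag{3}$$

We use three published facts.

- A graph with all loops is $r$-rigid exactly when it is generically rigid in $\mathbb R^{r-1}$ in the usual sense. This is the coning theorem [15].
- A graph that remains generically rigid in $\mathbb R^{r-1}$ after deletion of any one node is generically globally rigid there [16, Theorem 4.3].
- A generically globally rigid graph in $\mathbb R^{r-1}$ with more than $r$ nodes has a generic realization $(p_i)$ with a positive semidefinite stress matrix of nullity $r$ [12, Theorem 2.10]. This matrix vanishes at distinct nonadjacent nodes and annihilates the matrix with rows $(1,p_i^{\rm T})$.

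**Lemma 3.3.**

*i)* If $\mathcal H$ is $d$-rigid, then $\mathcal H$ and each $\mathcal H-v$ are $(d-1)$-rigid.

*ii)* If $\mathcal H$ is $(r+1)$-rigid and $r\ge2$, then for some generic $U$ with $r$ columns there is a positive semidefinite $\Omega$, supported on $\mathcal H$ and the diagonal, with $\mathcal N(\Omega)=\mathcal R(U)$.

*Proof.* *i)* Append a generic coordinate to each $u_i$ and a zero to each $y_i$. This turns a flex in dimension $d-1$ into one in dimension $d$. The resulting $\Theta$ has zero last row and column, so the original flex is trivial. For $\mathcal H-v$, also set $u_v=e_d$ and $y_v=0$. This configuration is an invertible linear image of a generic one.

*ii)* Combine *i)* with the three facts, and multiply the rows $(1,p_i^{\rm T})$ by generic scalars, rescaling $\Omega$ accordingly. ∎

The next lemma allows some loops to be absent. Its proof, given in the Appendix, adapts the random ordering argument of [10].

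**Lemma 3.4.** If $\mathcal H$ is $k$-connected with $k>2d^2+3d$, and every loopless node has at least $d^2$ looped neighbors, then $\mathcal H$ is $d$-rigid.

### C. Bases

A vector $x$ is *linear* on a node set if $x_i=u_i^{\rm T}\xi$ there for some $\xi$. Consider lists of node sets, each set having more than $d$ elements, with repetitions allowed. A *base* of $Z$ is a list of $|Z|-d$ subsets of $Z$ such that any $m\ge1$ of them cover at least $m+d$ nodes. A nonempty list with union $Z$ is *$t$-dense* if it has more than $t(|Z|-d)$ members. The first part of the next lemma goes back to Whiteley [17].

**Lemma 3.5.**

*i)* Let $(N_\ell)$ be a base of $Z$, and let $U\in\mathbb R^{Z\times d}$ be generic. Then $\mathcal N(U^{\rm T})$ has a basis $(\alpha_\ell)$ with $\alpha_\ell$ vanishing outside $N_\ell$. In particular, a vector linear on every $N_\ell$ is linear on $Z$.

*ii)* A minimal $t$-dense list contains $t$ disjoint bases of its union.

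*Proof.* *i)* Take a generic matrix with row supports $N_\ell$. By Hall's theorem, all its maximal minors are nonzero. Its kernel therefore has a basis matrix whose $d\times d$ minors are all nonzero. Specialize $U$ to that matrix.

*ii)* The lists satisfying the covering inequalities are the independent sets of a matroid. The rank of a list is the minimum of $|\mathcal B_0|+\sum_{i\ge1}(|\bigcup\mathcal B_i|-d)$ over its partitions into $\mathcal B_0$ and nonempty $\mathcal B_1,\mathcal B_2,\dots$ [18]. Delete one member of the minimal dense list. Every remaining sublist has size at most $t$ times its rank. By the matroid partition theorem [18], the remainder splits into $t$ independent lists. They have at least $t(|Z|-d)$ members in total, so each is a base. ∎

An *owner* of a subset of $Z$ is a node outside $Z$ adjacent to all of that subset. Different members of a list will always have different owners.

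**Lemma 3.6.** Suppose that $Z$ has $d$ bases, each member of which is a clique of $\mathcal H$ or has an owner. Suppose also that every node outside $Z$ has $d$ neighbors in $Z$. Then $\mathcal H$ is $d$-rigid in either of the following cases:

- $Z$ contains a clique on more than $d$ nodes;
- at least $d^2$ looped nodes outside $Z$ own no member of these bases.

*Proof.* Give the vector $e_c$ to each owner in the $c$th base, and keep the other vectors generic. The $c$th coordinate of a flex is then linear on every member of that base, and hence on $Z$. Thus $y_j=\Theta u_j$ on $Z$, and $y_\ell=-\Theta^{\rm T}u_\ell$ outside $Z$. Either assumption forces $\Theta$ to be skew-symmetric. ∎

## IV. Seeds and Blocks

Fix $r\ge2$ and put
$$d=4r+1,\qquad \kappa=20d^2,\qquad k=2^{15}d^2.$$

### A. Seeds

**Definition 4.1.** A *seed* is a subgraph of $\mathcal G$ induced by a set $Z$ together with the set $L$ of owners of $20d$ bases of $Z$. Every member of these bases is required to have an owner and exactly $2d$ elements.

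**Lemma 4.1.** A seed is $d$-rigid, has at least $\kappa$ nodes, and has minimum degree at least $2d$. Every induced subgraph of average degree at least $640d^2$ contains a seed.

*Proof.* Each base covers $Z$ and has at least $d$ members. This gives the bounds on size and degree, and Lemma 3.6 gives rigidity.

For existence, pass to a subgraph of minimum degree at least $320d^2$. Put each node in a set $Z_0$ independently with probability $1/(80d)$. By Chebyshev's inequality, a given node lies outside $Z_0$ and has $2d$ neighbors in $Z_0$ with probability at least $1/2$. For some outcome there are therefore more than $20d|Z_0|$ such nodes. Select $2d$ neighbors in $Z_0$ for each of them, and apply Lemma 3.5 *ii)* to a minimal $20d$-dense sublist. ∎

Call a matrix indexed by $L\times Z$ or $Z\times L$ *local* if it vanishes at nonadjacent nodes.

**Lemma 4.2.** Let $L_1$ consist of the owners of $q$ bases of a seed. Let $X\in\mathbb R^{Z\times d}$ and $V_L\in\mathbb R^{L\times q}$ be jointly generic. If $V_L^{\rm T}\bar F=0$, then there is a local $F$ with
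$$FX=\bar F,\qquad V_L^{\rm T}F=0.$$
The rows of $F$ outside $L_1$ may be any local rows satisfying the first equation.

*Proof.* Solve the first equation row by row. The residual $V_L^{\rm T}F$ then annihilates $X$. We must cancel it by a sum of terms $v_\ell\alpha_\ell^{\rm T}$ with $\ell\in L_1$, where $\alpha_\ell$ is local and $\alpha_\ell^{\rm T}X=0$. Such terms span all $q\times|Z|$ matrices annihilating $X$, as one sees by specializing $v_\ell=e_c$ on the $c$th base and using Lemma 3.5 *i)*. ∎

The conclusion is unaffected by a change of basis in $\mathcal R(X)$. We now show that a seed can leave $r$ additional slow modes, with different left and right directions.

**Theorem 4.1.** On a seed, let $U_1,U_2,V_2$ be jointly generic matrices with $r$ columns each. Put $U=[U_1,U_2]$ and $V=[U_1,V_2]$. Then there is a semistable $T$ supported on the seed with $\mathcal N(T)=\mathcal R(U)$ and $\mathcal N(T^{\rm T})=\mathcal R(V)$.

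*Proof.* Put $q=2r$, so that $d=2q+1$. The matrices $M=V^{\rm T}U$ and $M_Z=V_Z^{\rm T}U_Z$ are invertible, by the specialization $V_2=U_2$. Let $\nu\le q^2$ be the dimension of the span of all possible values of $v_\ell u_\ell^{\rm T}$.

Let $L_1,L_2,L_3$ be the owners of $q$, $q$, and one of the bases, respectively, using different bases for each. Among the remaining nodes of $L$, choose disjoint sets $E_0,E_1,E_2,E_3$ of sizes $\nu+1,q,q,q$.

*Step 1: A model with $Z$ replaced by $d$ states.* Any $\nu$ of the matrices $v_\ell u_\ell^{\rm T}$ form a basis of the span above. So those indexed by $E_0$ satisfy one linear relation, unique up to scale, with no zero coefficient. Scaling the data of node $\ell$ by $\theta$ divides its coefficient by $\theta^2$. By genericity, the coefficients are therefore distinct and have nonzero sum.

Solve $V_L^{\rm T}\Lambda U_L=0$ for $\Lambda={\rm diag}(\lambda_\ell)$, with $\lambda_\ell=1$ outside $E_0$. By adding a large multiple of the relation, make the $\lambda_\ell$ on $E_0$ distinct, with positive sum $(\nu+2)\sigma$. Partial fractions give real numbers $h_\ell$ such that
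$$\prod_{\ell\in E_0}(s+\lambda_\ell)\Big(s-\sum_{\ell\in E_0}\frac{h_\ell}{s+\lambda_\ell}\Big)=(s+\sigma)^{\nu+2}.$$
Put $f_\ell=1$ on $E_0$. Extend $f$ to $E_1$ and $h$ to $E_2$, with zeros elsewhere, so that $V_L^{\rm T}f=0$ and $h^{\rm T}U_L=0$. Since $f_\ell h_\ell=0$ outside $E_0$, the matrix
$$T_0=\begin{bmatrix}-\Lambda&f\\h^{\rm T}&0\end{bmatrix}$$
is Hurwitz.

Choose $F_*\in\mathbb R^{L\times q}$ equal to $I$ on $E_3$ and zero outside $E_1\cup E_3$, with $V_L^{\rm T}F_*=0$. Choose $H_*\in\mathbb R^{q\times L}$ equal to $M^{-1}$ on $E_3$ and zero outside $E_2\cup E_3$, with $H_*U_L=0$. Define
$$\bar F=[\Lambda U_L,\ \varepsilon F_*,\ f],\qquad
\bar H=\begin{bmatrix}\varepsilon H_*\\V_L^{\rm T}\Lambda-\varepsilon M_ZH_*\\h^{\rm T}\end{bmatrix},\qquad
\bar T=\begin{bmatrix}0&\bar H\\\bar F&-\Lambda\end{bmatrix}.$$
With $\bar U^{\rm T}=[I,0,0]$ and $\bar V^{\rm T}=[M_Z,I,0]$, we have
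$$\bar F\bar U=\Lambda U_L,\quad \bar HU_L=0,\quad V_L^{\rm T}\bar F=0,\quad \bar V^{\rm T}\bar H=V_L^{\rm T}\Lambda.\tag{4}$$

Write the state of $\bar T$ as $(\xi,w,\zeta,x)$, and put $z=x-U_L\xi$ and $\omega=w+V_L^{\rm T}z$. The variables $((z,\zeta),\omega)$ evolve autonomously, with matrix
$$\begin{bmatrix}T_0+O(\varepsilon)&\varepsilon\binom{F_*}{0}\\-\varepsilon M[H_*,0]&0\end{bmatrix}.$$
We have $T_0\binom{F_*}{0}=-\binom{F_*}{0}$ and $MH_*F_*=I$. A Schur complement shows that the $q$ small eigenvalues are $-\varepsilon^2(1+o(1))$. Fix a small $\varepsilon>0$. Then $\bar T$ has $q$ zero eigenvalues, and its other eigenvalues are stable.

*Step 2: Lifting the model.* Append $q+1$ generic columns to each of $U_Z$ and $V_Z$. The resulting ranges form a pair $(\mathcal X,\mathcal Y)$. Since $\bar V^{\rm T}\bar U=M_Z$, they have bases with
$$Y^{\rm T}X=I,\qquad X\bar U=U_Z,\qquad Y\bar V=V_Z.$$
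Indeed, let $X$ send $\bar U$ to $U_Z$ and $\mathcal N(\bar V^{\rm T})$ onto $\mathcal X\cap\mathcal N(V_Z^{\rm T})$, and let $Y$ be the dual basis. Lemma 4.2 and its transpose give local matrices with
$$F^0X=\bar F,\quad V_L^{\rm T}F^0=0,\quad Y^{\rm T}H^0=\bar H,\quad H^0U_L=0.$$

Put $m=|Z|-d=|L_3|$. For $\ell\in L_3$, choose local vectors $\alpha_\ell\perp\mathcal X$ and $\beta_\ell\perp\mathcal Y$ so that all principal minors of $[\alpha_\ell^{\rm T}\beta_{\ell'}]$ are nonzero. This is possible because the specialization $\mathcal Y=\mathcal X$, $\beta_\ell=\alpha_\ell$ gives a positive definite Gram matrix, by Lemma 3.5 *i)*. Lemma 3.2 then gives numbers $c_\ell$ such that $\sum c_\ell\beta_\ell\alpha_\ell^{\rm T}$ has $m$ simple negative eigenvalues.

Apply Lemma 4.2 with zero right-hand sides to obtain local $F^1$ and $H^1$ with
$$F^1X=0,\quad V_L^{\rm T}F^1=0,\quad Y^{\rm T}H^1=0,\quad H^1U_L=0.$$
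We take $F^1$ to have rows $c_\ell\alpha_\ell^{\rm T}$ on $L_3$ and zero rows outside $L_1\cup L_3$. We take $H^1$ to have columns $\beta_\ell$ on $L_3$ and zero columns outside $L_2\cup L_3$. Thus $H^1F^1=\sum c_\ell\beta_\ell\alpha_\ell^{\rm T}$. Set
$$T_g=\begin{bmatrix}0&H^0+gH^1\\F^0+gF^1&-\Lambda\end{bmatrix}.$$
By (4), $T_gU=0$ and $V^{\rm T}T_g=0$.

*Step 3: Large gain.* With $\Xi_g=g^2H^1F^1+g(H^1F^0+H^0F^1)$,
$$\det(sI-T_g)=\det(sI+\Lambda)\det\Big(sI-H^0(sI+\Lambda)^{-1}F^0-\frac{\Xi_g}{s+1}\Big).\tag{5}$$
On $L_1\cup L_2\cup L_3$, the rows of $\bar F$ are $[u_\ell^{\rm T},0,0]$ and the columns of $\bar H$ are $[0,v_\ell^{\rm T},0]^{\rm T}$. Hence $H^1\bar F=0$ and $\bar HF^1=0$, so that $\Xi_gX=0$ and $Y^{\rm T}\Xi_g=0$.

In the splitting $\mathcal X\oplus\mathcal N(Y^{\rm T})$, the matrix $\Xi_g$ therefore occupies only the second diagonal block. There $g^{-2}\Xi_g$ converges to a matrix with simple negative eigenvalues. It follows that, for some $c\ne0$,
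$$g^{-2m}\det(sI-T_g)\longrightarrow c\,(s+1)^{-m}\det(sI-\bar T)\qquad(g\to\infty).$$
So $q$ eigenvalues of $T_g$ are zero, $2m$ tend to infinity, and the others have stable limits.

For an eigenvalue $s$ tending to infinity, (5) shows that $s(s+1)$ is an eigenvalue of $\Xi_g+O(1)$. The matrix $\Xi_g$ has real nonpositive spectrum and a diagonalization of bounded condition number. By the Bauer–Fike theorem, $(s+\frac12)^2$ stays within bounded distance of the negative real axis. Hence ${\rm Re}\,s\to-\frac12$, and any sufficiently large $g$ works. ∎

### B. Blocks

Assume that $\mathcal G$ is $k$-connected. Let $\mathcal F_0$ be a maximal family of node-disjoint seeds. It is nonempty by Lemma 4.1. Divide each of these seeds into disjoint ordered couples $(a,b)$, called *units*, leaving at most one node over.

We construct families $\mathcal F_0,\mathcal F_1,\dots$ of node sets, called *blocks*. At a given stage we use the following terms.

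- A node is *covered* if it lies in a block, and *shared* if it lies in at least two.
- A unit is *intact* if neither of its nodes has been shared at this or an earlier stage.
- A block is *rich* if it contains at least $10r$ intact units.

We maintain three properties, all of which hold for $\mathcal F_0$.

**(B1)** Every block has at least $\kappa$ nodes, and every seed of $\mathcal F_0$ lies in a block.

**(B2)** The union of the cliques on two or more blocks is never $d$-rigid.

**(B3)** In every block, the number of intact units plus the number of shared nodes is at least $5d$.

**Lemma 4.3.** Assume (B1)–(B3).

*i)* Every nonempty subfamily $\mathcal F'$ satisfies
$$\sum_{Q\in\mathcal F'}|Q|-\Big|\bigcup\mathcal F'\Big|\le d(|\mathcal F'|-1).\tag{6}$$
In particular, the nodes lying in at least two members of $\mathcal F'$ have at most $2d(|\mathcal F'|-1)$ incidences with its members.

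*ii)* For generic $u_i\in\mathbb R^r$, a vector that is linear on every block and zero on every rich block is zero on every block.

*Proof.* *i)* If (6) fails, the list with $|Q|-d$ copies of each $Q$ is $1$-dense. A minimal dense sublist involves at least two blocks and contains a base of their union. By Lemma 3.5, every flex of their cliques has the form $\Theta u_i$ on that union. Since the flex is trivial on a block, $\Theta$ is skew-symmetric. This contradicts (B2).

*ii)* Let $\mathcal F'$ consist of the blocks on which the vector is not identically zero. None is rich, so each has more than $5d-10r$ shared nodes. Fewer than $r$ of these are zeros of the vector, and each of the others lies in a second member of $\mathcal F'$. Since $5d-11r\ge2d$, part *i)* forces $\mathcal F'=\varnothing$. ∎

A *round* starts by designating $r$ intact units in each rich block. Their nodes are also called *designated*. Form a graph $\mathcal H$ by taking the cliques on all blocks, adding the edges of $\mathcal G$ with at least one covered end, and deleting the designated nodes. In $\mathcal H$, uncovered nodes are loopless and mutually nonadjacent.

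A node set $S$ of $\mathcal H$ is *eligible* if $\mathcal H[S]$ is $d$-rigid, $S$ lies in no block, and $S$ contains either $d$ nodes of one block or $\kappa$ covered nodes.

**Lemma 4.4.** If (B1)–(B3) hold and $\mathcal V$ is not a block, then some designation admits an eligible set.

*Proof.* Suppose not. Let $n_b$ be the number of blocks and $n_f$ the number of uncovered nodes. Under a uniformly random designation, each node is designated with probability at most $1/10$.

*Case 1: $n_f\le dn_b$.* A node outside a block $Q$ has fewer than $2d$ neighbors in $Q$. Otherwise, under a designation avoiding that node, it would form an eligible set with the undesignated part of $Q$. Hence both $Q$ and its complement have at least $10d^2$ nodes. Connectivity and König's theorem give a matching of $10d^2$ edges $\ell j$ with $\ell\in Q$ and $j\notin Q$.

Collect these triples $(Q,\ell,j)$ over all blocks. Fix a designation that meets $\{\ell,j\}$ for at most one fifth of them, and discard those triples. Also discard the at most $2dn_b$ triples with $\ell$ shared. The remaining arcs $\ell\to j$ form a digraph of outdegree at most one, which is $3$-colorable. Keep the triples whose $\ell$ has the most frequent color. At least $(8d^2-2d)n_b/3>2d^2n_b$ triples remain. Their nodes $\ell$ are distinct, and none of them occurs as a node $j$.

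Let $Q^-$ be $Q$ without the designated nodes and the retained nodes $\ell$. Then $|Q^-|>d$. Form a list containing $d(|Q^-|-d)$ copies of each $Q^-$, together with the set $Q^-\cup\{j\}$, owned by $\ell$, for each retained triple. It has more than $d(\sum|Q^-|+n_f)$ members, so it is $d$-dense.

Only unshared nodes were removed, so (6) holds for the sets $Q^-$. Hence no sublist consisting of copies is dense. A minimal dense sublist thus contains some $Q^-\cup\{j\}$, and this set lies in no block by (6). By Lemmas 3.5 and 3.6, the union of the sublist together with its owners is eligible, a contradiction.

*Case 2: $n_f>dn_b$.* By maximality of $\mathcal F_0$, the uncovered nodes induce average degree less than $640d^2$. So at least half of them have $k/2$ covered neighbors. By Markov's inequality, some designation leaves at least $2n_f/5$ uncovered nodes with at least $k/4$ neighbors in $\mathcal H$. Fix it, and let $\mathcal B$ be the bipartite graph formed by their edges in $\mathcal H$.

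A $\kappa$-connected subgraph of $\mathcal B$ would give an eligible set by Lemma 3.4. Mader's theorem [19] states that average degree at least $4\kappa$ forces such a subgraph. Hence every subgraph of $\mathcal B$ has a node of degree less than $4\kappa$, and $\mathcal B$ can be oriented with all outdegrees less than $4\kappa$. Keep only the edges directed out of covered nodes. Covered nodes now have degree less than $4\kappa$, and the selected uncovered nodes have degree at least $k/8$.

Partition the undesignated covered nodes into $n_b$ parts, one inside each block, allowing empty parts. An uncovered node has fewer than $d$ neighbors in each part, since otherwise there is an eligible set. Sample the parts independently with probability $1/(8d)$. For a selected uncovered node, the number of sampled neighbors has mean $m\ge k/(64d)$ and variance at most $dm$. With probability at least $1/2$ it is at least $k/(128d)$.

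The expected number of nodes reaching this bound is at least $n_f/5$. The expectation of $d^2$ times the number of sampled parts is less than $n_f/8$. Fix a sample in which the first quantity exceeds the second. List the sampled neighborhoods of these nodes, with the nodes as owners, and add $d(|P|-d)$ copies of each sampled part $P$ with $|P|>d$. This list is $d$-dense.

Let $Z$ be the union of a minimal dense sublist. The sublist contains a neighborhood, because the parts are disjoint, and so $|Z|\ge2d$. If it contained no part, the number of retained edges into $Z$ would exceed
$$d(|Z|-d)\frac{k}{128d}\ge\frac{k|Z|}{256}>4\kappa|Z|,$$
which is impossible. Thus $Z$ contains a part with more than $d$ nodes. By Lemmas 3.5 and 3.6, $Z$ together with the owners is eligible, again a contradiction. ∎

To complete the round, choose a maximal eligible set $S$. Call a block a *constituent* if it has at least $d$ nodes in $S$. Let $Q^*$ be the union of $S$ and the constituents. The next family consists of $Q^*$ and the blocks that are not constituents. By maximality of $S$, all nodes of $Q^*\setminus S$ are designated.

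**Lemma 4.5.** A round preserves (B1)–(B3). After finitely many rounds, the family is $\{\mathcal V\}$.

*Proof.* Property (B1) is immediate. For (B2), suppose that the cliques on $Q^*$ and some other blocks have a rigid union. Each designated node still lies in only one block, so deleting these nodes preserves rigidity. Replacing the clique on $S$ by $\mathcal H[S]$ also preserves rigidity. This gives an eligible set larger than $S$, a contradiction.

For (B3), consider first a surviving block. Its shared nodes remain shared, and each newly shared node spoils at most one unit.

If $Q^*$ has no constituent, it contains at least $\kappa$ shared nodes. Suppose it has $m\ge1$ constituents. Their intact units remain intact. Their shared nodes that lie in only one constituent remain shared. By Lemma 4.3 *i)*, the count for $Q^*$ is at least $5dm-2d(m-1)\ge5d$.

Finally, each round strictly enlarges the collection of node sets contained in a block. So $\mathcal V$ eventually becomes a block, and by (B2) it is then the only one. ∎

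## V. Semistable Limit Assignment for Network Systems

**Theorem 5.1.** Let $r\ge1$ and $U,V\in\mathbb R^{n\times r}$.

*i)* If $\mathcal G$ is $2^{15}(4r+1)^2$-connected and $U$ is generic, then $U(U^{\rm T}U)^{-1}U^{\rm T}$ is assignable.

*ii)* If $\mathcal G$ is $2^{15}(8r+1)^2$-connected and $[U,V]$ is generic, then $U(V^{\rm T}U)^{-1}V^{\rm T}$ is assignable.

*Proof of i).* For $r=1$, multiply the negative graph Laplacian on both sides by ${\rm diag}(U)^{-1}$.

Let $r\ge2$, and construct $\mathcal F_0,\dots,\mathcal F_{t_*}=\{\mathcal V\}$ as above. Round $t$ leads from $\mathcal F_{t-1}$ to $\mathcal F_t$, using the graph $\mathcal H_t$ and the set $S_t$. Let $\mathcal X_t$ be the space of vectors linear on every block of $\mathcal F_t$. Let $\mathcal X_t^c$ be its subspace of vectors vanishing at uncovered nodes. The spaces $\mathcal X_t$ decrease to $\mathcal X_{t_*}=\mathcal R(U)$.

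*Step 1: Selecting units.* We choose sets of units
$$\mathcal M_{t_*}\subseteq\dots\subseteq\mathcal M_0$$
such that the units of $\mathcal M_t$ are intact at stage $t$, and the values $x_a$, $(a,b)\in\mathcal M_t$, are coordinates on $\mathcal X_t^c$.

For $\mathcal M_{t_*}$, take any $r$ intact units, which exist by (B3). Given $\mathcal M_t$, its functionals remain independent on $\mathcal X_{t-1}^c$. By Lemma 4.3 *ii)*, the functionals of the units designated in round $t$ span the dual of that space. Use some of them to complete $\mathcal M_t$ to $\mathcal M_{t-1}$. The values $x_b$ are coordinates as well, because exchanging $a$ and $b$ in the intact units preserves both the blocks and genericity.

Let $W_t$ be the set of nodes of $\mathcal M_t$. Each block of $\mathcal F_t$ contains at most $2r$ nodes of $W_t$, and each seed contains exactly $r$ units of $\mathcal M_0$. The set $S_t'=S_t\setminus W_t$ is disjoint from $W_{t-1}$. By Lemma 3.3, $\mathcal H_t[S_t']$ is both $(r+1)$-rigid and $r$-rigid. Every constituent meets $S_t'$ in at least $r$ nodes, so
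$$\mathcal X_t=\{x\in\mathcal X_{t-1}:x\text{ is linear on }S_t'\}.\tag{7}$$

*Step 2: Realizing the cliques.* The spaces $\mathcal Z_t=\mathcal X_t+{\rm span}\{e_w:w\in W_t\}$ decrease with $t$. Call a symmetric matrix *$t$-realizable* if it acts on $\mathcal Z_t$ in the same way as some symmetric matrix supported on $\mathcal G$. Call a link $ij$ $t$-realizable if $e_ie_j^{\rm T}+e_je_i^{\rm T}$ is. We claim that, for $Q\in\mathcal F_t$, all links within $Q\setminus W_t$ are $t$-realizable.

A symmetric matrix confined to $Q\setminus W_t$ that annihilates $U$ also annihilates $\mathcal Z_t$. By (3), it therefore suffices to find an $r$-rigid graph of $t$-realizable links on $Q\setminus W_t$. For $t=0$, Lemmas 4.1 and 3.3 provide one.

For $t\ge1$, start from the clique on $Q\setminus W_{t-1}$ if $Q$ is an old block, and from $\mathcal H_t[S_t']$ if it is the new block. These links are realizable by induction. Each remaining node of $Q\setminus W_t$ was designated in round $t$, and its seed lies in $Q$. It has at least $2d$ neighbors in that seed, of which at most $4r$ are designated or in $W_t$. So it can be attached by $r$ edges of $\mathcal G$, which proves the claim.

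*Step 3: Removing a unit.* For $\mathcal M\subseteq\mathcal M_0$ and $\mu\in\mathbb R^{\mathcal M_0}$, define
$$P_\mu(t,\mathcal M)=\Big(\mathcal X_t+\operatorname*{span}_{(a,b)\in\mathcal M}\{e_b+\mu_{ab}e_a\},\ \ \mathcal X_t+\operatorname*{span}_{(a,b)\in\mathcal M}\{e_a\}\Big).$$
These sums are direct, since a vector of $\mathcal X_0$ vanishing outside $W_0$ is zero. Fix a basis of $\mathcal X_t$. The pairing determinant $\Delta_{t,\mathcal M}$ is a nonzero polynomial in $\mu$, because its coefficient of $\prod_{\mathcal M}\mu_{ab}$ is a Gram determinant. Call $\mu$ *regular* if all its entries and all these determinants are nonzero. Regular $\mu$ are dense.

Let $\mu$ be regular and $(a,b)\in\mathcal M$. Choose $r$ neighbors of $a$ in its seed outside $W_0$. Let $\gamma$ vanish outside $a$ and these neighbors, with $\gamma_a=1$ and $\gamma^{\rm T}U=0$. By Step 2, $\pm\gamma\gamma^{\rm T}$ is $0$-realizable. It annihilates both spaces of $P_\mu(t,\mathcal M\setminus\{(a,b)\})$, and its polynomial (2) is
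$$\Delta_{t,\mathcal M}\mp\tau\mu_{ab}\Delta_{t,\mathcal M\setminus\{(a,b)\}}.$$
One choice of sign makes this Hurwitz. Hence an element of $\mathcal L$ takes $P_\mu(t,\mathcal M)$ to $P_\mu(t,\mathcal M\setminus\{(a,b)\})$.

*Step 4: Carrying out a round.* Fix $t\ge1$. Let $\Phi$ be the set of nodes of $S_t$ that are uncovered at stage $t-1$, and let $I_\Phi$ consist of the corresponding columns of the identity. Let $X_a$ and $X_b$ be the bases of $\mathcal X_{t-1}^c$ dual to the coordinates $(x_a)$ and $(x_b)$. Their columns are indexed by $\mathcal M_{t-1}$.

Consider symmetric matrices $\Omega$ with $\Omega U=0$ that are supported on $\mathcal H_t[S_t']$ and the diagonal of $S_t'$. We claim that one of them has $\Omega_{\Phi\Phi}<0$ and
$$\det\big([X_{b,I},I_\Phi]^{\rm T}\,\Omega\,[X_{a,I},I_\Phi]\big)\ne0\quad\text{for all }I\subseteq\mathcal M_{t-1}\setminus\mathcal M_t.\tag{8}$$
Here the subscript $I$ selects columns.

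To prove this, specialize $U$ on $S_t'$ to the configuration of Lemma 3.3 *ii)*. Extend it generically, except that $u_b=u_a$ for every $(a,b)\in\mathcal M_{t-1}$. These nodes lie outside $S_t'$ and are unshared at stage $t-1$. So the change only makes $x_b$ a copy of $x_a$, and $X_b=X_a$.

Take the semidefinite $\Omega$ of that lemma. Suppose $x\in\mathcal R([X_{a,I},I_\Phi])$ satisfies $\Omega x=0$. By (7), $x\in\mathcal X_t^c$. Its coordinates on $\mathcal M_t$ vanish, so $x=0$. Thus the matrices in (8) are positive definite at this specialization.

For our generic $U$, (8) therefore holds on a dense set of $\Omega$. Since $\mathcal H_t$ has no edges or loops within $\Phi$, (3) gives an $\Omega$ with $\Omega_{\Phi\Phi}=-I$. A small perturbation proves the claim.

This $\Omega$ is $(t-1)$-realizable and annihilates both spaces of $P_\mu(t,\mathcal M_{t-1})$. These have codimension $|\Phi|+|\mathcal M_{t-1}\setminus\mathcal M_t|$ in the spaces of $P_\mu(t-1,\mathcal M_{t-1})$. Write
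$$\begin{bmatrix}\Omega_{11}&\Omega_{12}\\\Omega_{21}&\Omega_{22}\end{bmatrix}=[X_b,I_\Phi]^{\rm T}\Omega[X_a,I_\Phi],\qquad M=X_b^{\rm T}X_a.$$
Let $N$ have columns $X_b^{\rm T}e_a$, and let $\hat\mu={\rm diag}(\mu_{ab})$, both indexed by $\mathcal M_{t-1}$. Uncovered nodes outside $\Phi$ contribute an identity block, so the polynomial (2) on $P_\mu(t-1,\mathcal M_{t-1})$ is
$$\det\begin{bmatrix}M-\tau\Omega_{11}&I+N\hat\mu&-\tau\Omega_{12}\\I&\hat\mu&0\\-\tau\Omega_{21}&0&I-\tau\Omega_{22}\end{bmatrix}
=\pm\det\begin{bmatrix}I+(N-M+\tau\Omega_{11})\hat\mu&-\tau\Omega_{12}\\\tau\Omega_{21}\hat\mu&I-\tau\Omega_{22}\end{bmatrix}.$$

Set $\mu=0$ on $\mathcal M_t$. The term independent of $\mu$ is $\pm\det(I-\tau\Omega_{22})$, which is Hurwitz of degree $|\Phi|$. The coefficient of $\prod_I\mu_{ab}$ has degree $|\Phi|+|I|$, because its leading coefficient is, up to sign, the determinant (8). Lemma 3.2 now gives arbitrarily small values of $\mu$ on $\mathcal M_{t-1}\setminus\mathcal M_t$ for which
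$$\text{an element of }\mathcal L\text{ takes }P_\mu(t-1,\mathcal M_{t-1})\text{ to }P_\mu(t,\mathcal M_{t-1}).\tag{9}$$

*Step 5: Assembly.* By Lemma 3.1, condition (9) is open in $\mu$. It involves only the entries indexed by $\mathcal M_{t-1}$. Start from $\mu=0$ and apply Step 4 for $t=1,\dots,t_*$, each time with values small enough to preserve the earlier conditions. Then perturb $\mu$ to be regular.

Alternating (9) with Step 3 leads from $P_\mu(0,\mathcal M_0)$ to $P_\mu(t_*,\varnothing)=(\mathcal R(U),\mathcal R(U))$. By Lemma 3.1 *ii)*, $P_\mu(0,\mathcal M_0)$ is solvable.

This pair is the direct sum of the coordinate spaces of the nodes outside the seeds and, for each seed $Q$, a pair $(\mathcal R[U_Q,U_2],\mathcal R[U_Q,V_2])$ of dimension $2r$. Perturb the matrices $U_2,V_2$ to make them generic jointly with $U$. The pair remains solvable by Lemma 3.1 *i)*. The direct sum of the matrices supplied by Theorem 4.1, padded with zeros, lies in $\mathcal L$ and takes $(\mathbb R^n,\mathbb R^n)$ to the perturbed pair. Hence $(\mathbb R^n,\mathbb R^n)$ is solvable.

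*Proof of ii).* Let $\mathcal W=\mathcal R([U,V])$. Part *i)* with rank $2r$ gives an element of $\mathcal L$ taking $(\mathbb R^n,\mathbb R^n)$ to $(\mathcal W,\mathcal W)$. It remains to solve this pair.

Take a seed for rank $2r$, and apply Lemma 4.2 with $q=r$ and with $X$ a generic extension of $[U_Z,V_Z]$. For each $B$ with $V_L^{\rm T}B=0$, we obtain a local $F$ with
$$FU_Z=0,\qquad FV_Z=B,\qquad V_L^{\rm T}F=0.$$
Padding $F$ with zeros gives $T\in\mathcal L$. Since $[U_L,V_L]$ has full column rank, $U^{\rm T}TV=U_L^{\rm T}B$ can be any $r\times r$ matrix. The polynomial (2) equals
$$\pm\det(V^{\rm T}U)\det(G_0-\tau U^{\rm T}TV),\qquad G_0=U^{\rm T}V-U^{\rm T}U(V^{\rm T}U)^{-1}V^{\rm T}V.$$
Its value at $\tau=0$ is a Gram determinant, so $G_0$ is invertible. Choosing $U^{\rm T}TV=-G_0$ gives a nonzero multiple of $(1+\tau)^r$. ∎

**Remark 5.1.** Scaling $T$ gives any desired exponential rate. Also, $(I+\varepsilon T)^j\to\Pi$ for small $\varepsilon>0$, so the theorem applies to the discrete-time iterations of [3], [4]. ♦

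**Corollary 5.1.** Let $\mathcal G$ be $2^{15}(8r+1)^2$-connected, let $D=0$, and let $x(0)$ have covariance $\Sigma>0$. For almost every $(U,\Sigma)$, the following holds for all $A$ supported on $\mathcal G$ and all $R_1,R_2\ge0$. The minimum of (1) over all real gains $K$, sparse or not, with $A+K$ semistable and $(A+K)U=0$ is attained by a gain supported on $\mathcal G$.

*Proof.* Let $\Pi$ be the limit for such a gain. Since $K\Pi=-A\Pi$,
$$J(K)={\rm tr}\,\Pi\Sigma\Pi^{\rm T}(R_1+A^{\rm T}R_2A).$$
Put $\Pi_*=U(U^{\rm T}\Sigma^{-1}U)^{-1}U^{\rm T}\Sigma^{-1}$. From $(\Pi-\Pi_*)U=0$ we get
$$\Pi\Sigma\Pi^{\rm T}=\Pi_*\Sigma\Pi_*^{\rm T}+(\Pi-\Pi_*)\Sigma(\Pi-\Pi_*)^{\rm T}.$$
So any gain with limit $\Pi_*$ is optimal.

The rational map $(U,\Sigma)\mapsto\Pi_*$ is onto the projections of rank $r$: a given $\Pi$ arises from $\Sigma=\Pi\Pi^{\rm T}+(I-\Pi)(I-\Pi)^{\rm T}$. Hence generic data give a generic projection, and Theorem 5.1 *ii)* applies. ∎

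## VI. Optimality Analysis

We first show that quadratic connectivity is needed. The example is of the type introduced by Lovász and Yemini [20].

**Theorem 6.1.** For each $r\ge2$ there is an $(r^2-r-1)$-connected graph on which no generic projection of rank $r$, orthogonal or oblique, is assignable.

*Proof.* Put $m=r(r-1)$. Take $m$ disjoint cliques of size $m+r$, and join every two by one edge, with all endpoints distinct. Deleting at most $m-2$ nodes removes at most $m-2$ joining edges. Since $K_m$ is $(m-1)$-edge-connected, the graph is $(m-1)$-connected.

For $T\in\mathcal L$ and each of the cliques $Q$, the equations $TU=0$ and $V^{\rm T}T=0$ imply
$$\sum_{i\in Q,\ j\notin Q}\big(T_{ij}v_iu_j^{\rm T}-T_{ji}v_ju_i^{\rm T}\big)=0.\tag{10}$$
Decompose $K_m$ into $m/2=\binom r2$ Hamiltonian paths, labeled by the index pairs $\alpha<\beta$. Specialize $V=U$, and give the vectors $e_\alpha,e_\beta$ to the two ends of each edge of path $\alpha\beta$. The $(\alpha,\beta)$ and $(\beta,\alpha)$ entries of (10) are then conservation laws for two flows on that path. Both flows must vanish.

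Thus (10) forces all entries between cliques to vanish at this specialization, and hence generically. Then $T$ is block diagonal and has nullity at least $mr>r$. ∎

The next obstruction rests on the quadric separation familiar from bipartite frameworks [21].

**Theorem 6.2.** Let $m\ge r\ge2$, let $\mathcal G=K_{m,m}$ with loops, and let $U$ have rank $r$. Suppose that, for some symmetric $\Theta$, the numbers $\theta_i=u_i^{\rm T}\Theta u_i$ are positive on one side and negative on the other. Then every $T$ supported on $\mathcal G$ with $e^{Tt}\to U(U^{\rm T}U)^{-1}U^{\rm T}$ has a positive diagonal entry. If all $|\theta_i|=1$, no such $T$ exists.

*Proof.* Partition the matrices according to the two sides. From $TU=0$ and $U^{\rm T}T=0$,
$$U_1^{\rm T}T_{11}U_1=-U_1^{\rm T}T_{12}U_2=U_2^{\rm T}T_{22}U_2.$$
The blocks $T_{11},T_{22}$ are diagonal. Taking the trace against $\Theta$ gives $\sum_i|\theta_i|T_{ii}=0$. Both assertions follow because ${\rm tr}\,T<0$. ∎

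The separation hypothesis holds on a nonempty open set of $U$, and $K_{m,m}$ is $m$-connected. A positive diagonal entry implies $\|e^{Tt}\|_2>1$ for small $t>0$, which is impossible for a symmetric semistable matrix. Thus no connectivity makes Theorem 5.1 *i)* true for symmetric or nonexpansive closed loops when $r\ge2$. Rescaling the rows of $U$ achieves $|\theta_i|=1$, so the genericity assumption cannot be dropped either.

## VII. Conclusion

For undirected networks with scalar nodes and $r\ge2$, the least vertex connectivity that guarantees assignability of almost every rank-$r$ projection lies between $r(r-1)$ and a constant times $r^2$, independently of the network size. On networks meeting the upper bound, topology preservation costs nothing in the generic noise-free LQS problem with prescribed equilibria.

The result concerns existence. Our constant is large, and the construction uses widely separated time scales, so it gives no useful bound on gains or transients. It does not determine the exact threshold, and it does not cover directed networks.

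## Appendix

*Proof of Lemma 3.4.* Take a counterexample with the fewest nodes and, subject to that, the most edges and loops. Then every edge or loop whose equation holds for all flexes is present. Call a node set *firm* if every flex is trivial on it. Call it *flat* if every flex has the form $y_i=\Theta u_i$ on it, with $\Theta$ unrestricted.

No neighborhood $N(v)$ is firm. Otherwise $N(v)\cup\{v\}$ would be firm, and hence a clique. It cannot be the whole graph. Then $\mathcal H-v$ is $k$-connected and satisfies the loop hypothesis, so it is rigid by minimality. Adding $v$ back shows that $\mathcal H$ is rigid, a contradiction.

Call a subset of $N(v)$ *bad* if it is firm when $v$ has a loop, and if it is flat when $v$ has none. The set $N(v)$ itself is not bad, since a flat set with $d^2$ looped nodes is firm. Two bad sets with $d$ common nodes have a bad union.

Insert the nodes in uniformly random order, and follow the dimension of the flex space of the induced graph. Suppose that $v$ has $j$ earlier neighbors. Restriction of flexes to the earlier nodes has a kernel of dimension at most $\max(d-j,0)$.

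We claim that, if $j\ge d$ and this restriction is onto, then the earlier neighbors form a bad set. Choose a basis of the earlier flexes over the field generated by the earlier $u_i$. For a basis flex $y$ and any relation $\sum\alpha_iu_i=0$ over this field among those neighbors, extendability gives $u_v^{\rm T}\sum\alpha_iy_i=0$. Since $u_v$ is generic, $\sum\alpha_iy_i=0$. Thus $y_i=\Theta u_i$ on those neighbors, and $y_v=-\Theta^{\rm T}u_v$. A loop at $v$ gives $u_v^{\rm T}\Theta u_v=0$, which forces $\Theta$ to be skew-symmetric. Every flex of $\mathcal H$ restricts to an earlier flex, so the claim follows.

Let $\delta=|N(v)|$. The number $j$ is uniform on $\{0,\dots,\delta\}$. If $j\ge(\delta+d)/2$, any two $j$-subsets of $N(v)$ share $d$ nodes, so all bad $j$-subsets lie in one proper subset of $N(v)$. A random $j$-subset is then bad with probability at most $1-j/\delta\le1/2$. When it is not bad, inserting $v$ lowers the dimension by at least one.

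There are at least $(\delta-d)/2$ such values of $j$. The expected change of dimension at $v$ is therefore at most
$$\frac1{\delta+1}\Big(\frac{d(d+1)}2-\frac{\delta-d}4\Big)<0.$$
Summing over $v$ gives the flex space a negative dimension, which is impossible. ∎

## References

[1] Q. Hui and Z. Liu, "Semistability-based robust and optimal control design for network systems," arXiv:1407.6690, 2014.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Syst. Control Lett.*, vol. 53, 2004.

[3] S. Barbarossa, G. Scutari, and T. Battisti, "Distributed signal subspace projection algorithms with maximum convergence rate for sensor networks with topological constraints," in *Proc. IEEE ICASSP*, 2009.

[4] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints, Part I: Stability analysis," *IEEE Trans. Signal Process.*, vol. 68, 2020.

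[5] G. Bianchin, M. Vaquero, J. Cortés, and E. Dall'Anese, "$k$-dimensional agreement in multiagent systems," arXiv:2208.08999.

[6] S. Barbarossa, S. Sardellitti, and P. Di Lorenzo, "Distributed detection and estimation in wireless sensor networks," arXiv:1307.1448.

[7] D. Romero, S. Mollaebrahim, B. Beferull-Lozano, and C. Asensio-Marco, "Fast graph filters for decentralized subspace projection," arXiv:2011.07579.

[8] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[9] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[10] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, 2025.

[11] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

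[12] R. Connelly, S. J. Gortler, and L. Theran, "Generically globally rigid graphs have generic universally rigid frameworks," *Combinatorica*, vol. 40, 2020; arXiv:1604.07475.

[13] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[14] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, "Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs," arXiv:2511.00298.

[15] W. Whiteley, "Cones, infinity and 1-story buildings," *Structural Topology*, no. 8, 1983.

[16] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015; arXiv:1403.3742.

[17] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, 1989.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970; and "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

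[19] W. Mader, "Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend grosser Kantendichte," *Abh. Math. Sem. Univ. Hamburg*, vol. 37, 1972.

[20] L. Lovász and Y. Yemini, "On generic rigidity in the plane," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[21] R. Connelly and S. J. Gortler, "Universal rigidity of complete bipartite graphs," *Discrete Comput. Geom.*, vol. 57, 2017.
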